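# A SHORT CONVERGENCE PROOF FOR ITERATED BREGMAN RETRACTIONS IN EUCLIDEAN SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Legendre function on a Euclidean space whose conjugate has open domain, and finitely many closed convex sets with a common point in the interior of its domain. Bauschke and Combettes showed that iterating Bregman retractions of these sets, each infinitely often, produces a sequence converging to such a point. A short proof is given under the same hypotheses, using only textbook convex analysis. It rests on the observation that an orbit which leaves a sufficiently small Bregman ball about a given point never returns. Convergence and feasibility then follow from one induction. The argument also allows paracontractions to be mixed with the retractions, provided an interior common point remains, and it bounds the number of fluctuations of an orbit independently of the order of the operators.

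**Key words.** Bregman ball, Bregman distance, Bregman retraction, convex feasibility problem, Legendre function, paracontraction, random product

**AMS subject classifications.** 90C25, 47H09, 65K05

## 1. Assumptions, the problem, and earlier proofs.

The setting is that of Bauschke and Combettes [3]. Thus $X$ is a Euclidean space, and

$$f\colon X\to\left]-\infty,+\infty\right]\ \text{ is proper, closed, convex, and Legendre, with }\operatorname{dom}f^*\text{ open.}\tag{1.1}$$

We write $U=\operatorname{int}\operatorname{dom}f$. The constraints are given by

$$\text{a finite family }(C_i)_{i\in I}\text{ of closed convex sets whose intersection }C\text{ meets }U.\tag{1.2}$$

The *Bregman distance* is needed only on $U\times U$, where it equals

$$D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle .\tag{1.3}$$

To find a point of $C$, one chooses for each $i\in I$ a *Bregman retraction* $R_i$ of $C_i$ (Definition 3.1) and applies these operators successively to a point of $U$. The main theorem of [3] asserts that the iterates converge to a point of $C\cap U$ whenever each operator is used infinitely often. It belongs to a line of work begun by Bregman [5], and it contains convergence results for backward [2] and forward [4] Bregman projections. Our purpose is to give a simpler proof of this theorem.

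The only earlier proof of the full theorem known to us is the one in [3], which has two stages. The first shows that every cluster point $y$ lies in $C$. A subsequence converging to $y$ is chosen, and from each of its terms the orbit is followed until a set not containing $y$ is first selected. After three refinements of the subsequence, a contradiction appears. The second stage obtains convergence from a criterion for Bregman monotone sequences. According to [3, Remark 4.2], this proof is modelled on those in [2], [4], [7], and [10]. The most compact version of the scheme that we know is Lin's [12, Lemma 7], which concerns linear contractions and uses their continuity; see also [8] for a convergence theorem on continuous nonlinear operators. Bregman retractions are not assumed to be continuous.

We replace both stages by an argument about a single step of the iteration. Fix $c\in C\cap U$, and let $B$ be a small Bregman ball about a point $y\in U$. If $y\in C_i$, then $R_i$ maps $B$ into itself. If $y\notin C_i$, then $R_i$ sends $B$ to points where $D_f(c,\cdot)$ is smaller than it is anywhere on $B$. Since $D_f(c,\cdot)$ never increases along an orbit, *an orbit that leaves $B$ cannot return.* When $y$ is a cluster point, the orbit visits $B$ infinitely often. Hence, once in $B$, it stays there and uses only sets that contain $y$. This gives the theorem.

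Several ingredients are borrowed. Measuring descent from $c$ and stability from $y$ is already the basis of the proofs in [3] and [12]. Working in a small ball about a cluster point is a device of Aharoni and Censor [1] for block-iterative orthogonal projections, also used in [6]; those proofs accumulate estimates along stretches of the orbit. Trapping an orbit in a sublevel set is the classical idea of Lyapunov stability. What we add is the two-point inequality (3.1) and its use in place of any analysis of orbit segments.

Section 2 treats Bregman balls, and Section 3 establishes (3.1). The theorem is proved in Section 4. Section 5 draws two further consequences from the proof. No result of [3] is used.

## 2. Preliminaries on Bregman balls.

We take the following for granted. Item (i) is part of the definition of a Legendre function.

**Fact 2.1** ([14, Theorems 12.2, 23.5, and 26.5]).

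(i) *$f$ is differentiable and strictly convex on $U$.*

(ii) *$\nabla f$ is a homeomorphism from $U$ onto $\operatorname{int}\operatorname{dom}f^*$.*

(iii) *$f^*$ is lower semicontinuous, and $f(x)+f^*(\nabla f(x))=\langle x,\nabla f(x)\rangle$ for every $x\in U$.*

By (i) and (ii), $D_f$ is continuous and nonnegative on $U\times U$, and it vanishes exactly on the diagonal. For $y\in U$ and $r\geq0$, define the *Bregman ball*

$$B(y,r)=\{x\in U: D_f(y,x)\le r\}.\tag{2.1}$$

The next result is known (see [2, Section 3] and [11, Fact 2.1]). We include its proof to keep the argument complete.

**Proposition 2.2** (Bregman balls). *Let $y\in U$. Every ball $B(y,r)$ is compact, and those with $r>0$ form a base of neighborhoods of $y$.*

*Proof.* Choose $\rho>0$ and $M\in\mathbb R$ such that $f(y+h)\le M$ whenever $\|h\|\le\rho$. For every $u\in X$, the definition of the conjugate gives

$$f^*(u)\ \ge\ \sup_{\|h\|\le\rho}\langle y+h,u\rangle-M\ =\ \langle y,u\rangle+\rho\|u\|-M .\tag{2.2}$$

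Hence the closed set $L=\{u\in X: f(y)+f^*(u)-\langle y,u\rangle\le r\}$ is bounded, and thus compact. It lies in $\operatorname{dom}f^*$, which is open. By Fact 2.1(iii), $B(y,r)=(\nabla f)^{-1}(L)$, and this set is compact by Fact 2.1(ii).

For $r>0$, the ball $B(y,r)$ is a neighborhood of $y$ because $D_f(y,\cdot)$ is continuous. If $V$ is an open set containing $y$, then the compact sets $B(y,r)\smallsetminus V$, $r>0$, are nested and have empty intersection. So one of them is empty. ☐

## 3. Bregman retractions and strict descent.

**Definition 3.1** (Bregman retraction [3, Definition 3.1]). *Let $S$ be a closed convex set that meets $U$, and let $\mu\colon(S\cap U)\times U\to\left[0,+\infty\right[$. A map $R\colon U\to S\cap U$ is a* Bregman retraction of $S$ with modulus $\mu$ *if, for all $c\in S\cap U$ and $x\in U$:*

(i) *$D_f(c,Rx)+\mu(c,x)\le D_f(c,x)$.*

(ii) *Whenever a sequence $(x_k)_{k\in\mathbb N}$ in $U$ satisfies $x_k\to x$, $Rx_k\to z\in U$, and $\mu(c,x_k)\to0$, we have $x=z$.*

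**Proposition 3.2** (strict descent away from the set). *Let $R$ be a Bregman retraction of $S$, let $c\in S\cap U$, and let $y\in U\smallsetminus S$. Then $y$ has a neighborhood $V\subset U$ such that*

$$(\forall x\in V)(\forall x'\in V)\quad D_f(c,Rx)<D_f(c,x').\tag{3.1}$$

*Proof.* Let $\mu$ be a modulus of $R$. If no such $V$ exists, there are sequences $x_k\to y$ and $x_k'\to y$ in $U$ with

$$D_f(c,x_k')\ \le\ D_f(c,Rx_k)\ \le\ D_f(c,x_k)-\mu(c,x_k).\tag{3.2}$$

Both $D_f(c,x_k')$ and $D_f(c,x_k)$ tend to $D_f(c,y)$. Hence $\mu(c,x_k)\to0$, and all the points $Rx_k$ lie in one set $S\cap B(c,r)$, which is compact by Proposition 2.2. Along a subsequence, therefore, $Rx_k\to z\in S\cap U$. Definition 3.1(ii) gives $y=z\in S$, a contradiction. ☐

## 4. The convergence theorem.

**Theorem 4.1** (Bauschke and Combettes [3, Theorem 4.1]). *Assume* (1.1) *and* (1.2). *For each $i\in I$, let $R_i$ be a Bregman retraction of $C_i$, and let $\mathrm i\colon\mathbb N\to I$ attain every value infinitely often. If $y_0\in U$ and*

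$$(\forall n\in\mathbb N)\quad y_{n+1}=R_{\mathrm i(n+1)}y_n,\tag{4.1}$$

*then $(y_n)_{n\in\mathbb N}$ converges, and its limit lies in $C\cap U$.*

*Proof.* Fix $c\in C\cap U$. By Definition 3.1(i), $D_f(c,y_n)$ is nonincreasing in $n$. So the iterates lie in the compact set $B(c,D_f(c,y_0))$ and have a cluster point $y\in U$. Since $I$ is finite, Propositions 2.2 and 3.2 show that, for every sufficiently small $r>0$, the ball $B=B(y,r)$ satisfies

$$(\forall i\in I)(\forall x,x'\in B)\qquad y\notin C_i\ \Rightarrow\ D_f(c,R_ix)<D_f(c,x').\tag{4.2}$$

Suppose $y_n\in B$. As $y$ is a cluster point, $y_m\in B$ for some $m>n$, and

$$D_f(c,R_{\mathrm i(n+1)}y_n)=D_f(c,y_{n+1})\ge D_f(c,y_m).$$

By (4.2), $y\in C_{\mathrm i(n+1)}$. Definition 3.1(i) then gives $D_f(y,y_{n+1})\le D_f(y,y_n)\le r$. Thus

$$y_n\in B\quad\Rightarrow\quad y\in C_{\mathrm i(n+1)}\ \text{ and }\ y_{n+1}\in B.\tag{4.3}$$

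The sequence enters $B$, so by induction it remains there. Since $r$ may be arbitrarily small, $y_n\to y$ by Proposition 2.2. Every index is selected after the sequence has entered $B$, so (4.3) also gives $y\in C$. ☐

**Remark 4.2** (comparison with the original proof). The five steps and the concluding step of the proof in [3], together with the convergence criterion [3, Proposition 2.9], are replaced by Proposition 3.2 and the induction (4.3). No subsequence of the orbit is extracted. There is no division of time into blocks containing all indices, no sequence of first selection times, no summation of moduli, and no comparison of two cluster points. Sections 2–4 pass to a subsequence just once, in Proposition 3.2, to produce the limit $z$ that Definition 3.1(ii) calls for.

## 5. Applications of the argument.

Assumption (1.1) remains in force. Nothing in this section is needed for Theorem 4.1.

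### 5.1. Mixing retractions with paracontractions.

Apart from the finiteness of $I$ and the existence of a common point in $U$, the proof of Theorem 4.1 uses only two properties of each pair $(T,S)=(R_i,C_i)$, where $T\colon U\to U$:

(a) $D_f(c,Tx)\le D_f(c,x)$ for all $c\in S\cap U$ and $x\in U$.

(b) For all $c\in S\cap U$ and $y\in U\smallsetminus S$, inequality (3.1) holds for $T$ on some neighborhood of $y$.

For $T\colon U\to U$, let $\widehat F(T)$ be the set of points $x$ for which some sequence in $U$ satisfies $x_k\to x$ and $Tx_k\to x$. We call $T$ a *paracontraction* if (a) holds with $S=\widehat F(T)$ and if, for every $c\in\widehat F(T)\cap U$ and every bounded sequence $(x_k)_{k\in\mathbb N}$ in $U$,

$$D_f(c,x_k)-D_f(c,Tx_k)\to0\quad\Rightarrow\quad D_f(Tx_k,x_k)\to0.\tag{5.1}$$

These are the conditions of Censor and Reich [7, Definition 3.2], written for $f$ and imposed only at points $c\in U$. Their class and the class of Bregman retractions are incomparable [3, Examples 3.12 and 3.13]. Nevertheless, the two kinds of operator may be used in the same iteration.

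**Application 5.1** (mixed iterations). *For each $i$ in a finite set $I$, let $R_i\colon U\to U$ be either a Bregman retraction of a set $S_i$ or a paracontraction with $S_i=\widehat F(R_i)$. Suppose that $U\cap\bigcap_{i\in I}S_i\neq\varnothing$ and that $\mathrm i$ attains every value in $I$ infinitely often. Then every sequence* (4.1) *with $y_0\in U$ converges to a point of $U\cap\bigcap_{i\in I}S_i$.*

*Proof.* It suffices to verify (b) for a paracontraction $T$ with $S=\widehat F(T)$. If (b) fails for some $c$ and $y$, there are sequences $x_k\to y$ and $x_k'\to y$ in $U$ with

$$D_f(c,x_k')\le D_f(c,Tx_k)\le D_f(c,x_k).$$

The outer terms have the same limit, so (5.1) gives $D_f(Tx_k,x_k)\to0$. By Proposition 2.2, $Tx_k\to z\in U$ along a subsequence. Continuity yields $D_f(z,y)=0$, and so $z=y$. Hence $y\in\widehat F(T)$, a contradiction. ☐

We make no claim when the sets $S_i$ meet only on the boundary of $U$.

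### 5.2. Fluctuations of orbits.

Condition (4.2) can be arranged about any point of $U$, without reference to an orbit. This leads to a bound that is uniform over all index selections.

**Application 5.2** (uniform bound on fluctuations). *Assume* (1.2), *and let each $R_i$ be a Bregman retraction of $C_i$. For every nonempty compact set $K\subset U$ and every $\eta>0$, there is an integer $N$ with the following property. If $(y_n)_{n\in\mathbb N}$ satisfies* (4.1) *for some $y_0\in K$ and an arbitrary map $\mathrm i\colon\mathbb N\to I$, and if $n_1<\dots<n_p$ satisfy*

$$\|y_{n_{j+1}}-y_{n_j}\|\ge\eta\qquad(1\le j<p),\tag{5.2}$$

*then $p\le N$.*

*Proof.* Fix $c\in C\cap U$. All the orbits in question lie in the compact set $K'=B\big(c,\max_{x\in K}D_f(c,x)\big)$. About each $y\in K'$, choose a Bregman ball of positive radius that satisfies (4.2) and has Euclidean diameter less than $\eta$. Finitely many of these balls, say $N$, cover $K'$.

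Let $B$ be one of them. The derivation of (4.3) used the cluster point property only to find $m>n$ with $y_m\in B$. By induction, therefore, if $B$ contains two iterates, it contains all the iterates between them. If $p>N$, some ball of the cover contains $y_{n_j}$ and $y_{n_l}$ with $j<l$. It then contains $y_{n_{j+1}}$, contrary to (5.2). ☐

The integer $N$ comes from compactness and is not explicit. For relaxed orthogonal projections onto linear subspaces, much stronger uniform estimates are proved in [9]. Effective rates of metastability for generalized Fejér monotone sequences, under quantitative hypotheses, are given in [13].
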